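\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Nd}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ta}{\tilde a}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}

\title{\textbf{Prewhitening and asymptotically optimal line detection for
irregularly sampled Gaussian processes with unknown smooth spectra}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that one realization of a stationary Gaussian process, observed at $n$
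irregular locations in a unit cube of any fixed dimension, can be prewhitened
without knowing its spectral density. The density must be smooth on a
logarithmic frequency scale. The locations are arbitrary, provided their spacing
is at least a negative power of $n$. A polynomial-time algorithm gives up
polylogarithmically many degrees of freedom and, with high probability, brings
the covariance of the rest within $o(1)$ of the identity in operator norm, even
conditionally on the data used for fitting. The resulting periodogram has
asymptotically exact false alarm probabilities over any polynomially large
search grid. It detects a faint line asymptotically as well as the best test
that knows the noise, once the line is spread over a sufficiently large
polylogarithmic number of independent frequencies. Under further conditions on
sampling coverage and on the spectral tail, we obtain the sharp boundary. For a
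faint line with signal-to-noise ratio $\rho$, uniform phase and uniform frequency
in $[-\Omega,\Omega]^d$, the optimal power at vanishing level is
$\Phi(\rho-\sqrt{2d\log\Omega})+o(1)$. The powers of $\log n$ in these guarantees
are large.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $Y$ be a real, centered, stationary Gaussian process on $\R^d$ with spectral
density $S$. We observe it once, at locations $x_1,\dots,x_n\in[0,1]^d$, and the
record may also contain measurement error and a sinusoid:
\begin{equation}\label{eq:model}
 y_j=A\cos(2\pi\xi^Tx_j+\phi)+Y(x_j)+\sigma e_j .
\end{equation}
The $e_j$ are independent standard normals, independent of $Y$. Writing
$a(\omega)=[e^{2\pi i\omega^Tx_j}]_{j=1}^n$, the covariance matrix of $y$ is
\begin{equation}\label{eq:cov}
 \Sigma=\int_{\R^d}a(\omega)a(\omega)^*S(\omega)\dif\omega+\sigma^2I .
\end{equation}
The task is to decide whether $A=0$ when $\xi$, $\phi$, $S$ and $\sigma$ are all
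unknown.

On a regular grid this problem is well understood. The discrete Fourier
transform nearly diagonalizes $\Sigma$, so a periodogram ordinate can be judged
against its neighbors \cite{thomson,quinn}. For short-memory series, $\Sigma$
can be estimated in operator norm from one record \cite{mcmurry}, and in white
noise sharp detection thresholds are known \cite{ingster,cai}. At irregular
locations, power from the strong part of the spectrum leaks to every frequency.
The Lomb--Scargle periodogram \cite{lomb,scargle} can then miss lines that stand
far above $S$.

Building on Bronez \cite{bronez}, Geoga and Beckman \cite{gb} reduce this
leakage with estimators
\begin{equation}\label{eq:shat}
 \hat S(\xi)=\Big|\sum_{j=1}^n e^{-2\pi i\xi^Tx_j}\alpha_jy_j\Big|^2 .
\end{equation}
They choose quadrature weights $\alpha$ so that
$H_\alpha(\omega)=\sum_j\alpha_je^{-2\pi i\omega^Tx_j}$ matches a concentrated
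window over a wide band. Their opening example is a Mat\'ern background with two
faint lines, which aliasing can obscure in the standard estimators. Widening the
band inflates the weights, and they leave the best balance open. Three questions
follow. How low can the noise floor of \eqref{eq:shat} be pushed without knowing
$S$? When is a peak significant? How faint a line can any method find?

If $\Sigma$ is known, the best weights are Capon's \cite{capon}, and accurate
false alarm approximations are available \cite{baluev,delisle}. In practice the
noise is described by a fitted parametric model \cite{rednoise} or by separate
training data \cite{sulis}, and misjudging it is a documented source of false
discoveries \cite{vaughan}. We know of no guarantee of validity or optimality
for an unknown nonparametric spectrum at general irregular locations. One
obstacle is that $\Sigma$ itself cannot be learned: on a bounded domain with
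$d\le3$, even the variance of a Mat\'ern process has no consistent estimator
\cite{zhang}.

In this work we show that this obstacle occupies very few dimensions. Suppose
that $S$ is smooth on a logarithmic frequency scale and that the locations are
at least a negative power of $n$ apart. Then all but polylogarithmically many
degrees of freedom can be whitened from the data alone
(Theorem~\ref{thm:white}). This gives asymptotically exact false alarm
probabilities on polynomially large search grids, and asymptotically the lowest
possible noise floor outside a small set of frequencies
(Corollaries~\ref{cor:fap} and~\ref{cor:floor}). For faint lines spread over
enough independent frequencies, not knowing the noise costs nothing
asymptotically (Theorem~\ref{thm:oracle}). With conditions on coverage and on
the tail of $S$, we also find the limiting power curve
(Theorem~\ref{thm:boundary}).

The main idea is that a single realization can be split into two nearly
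independent parts before its covariance is known. Every admissible $\Sigma$ is
close to a linear space $V$ of small dimension. Suppose we have read only the
values $t^Ty$ for $t$ in a small subspace $T$. Then $w^Ty$ is nearly independent
of them whenever $w^TMt=0$ for all $M\in V$ and $t\in T$, and this is a small
number of linear constraints on $w$. It remains to learn the noise while reading
few values, which we do with the ellipsoid method.

\section{A self-calibrating periodogram}\label{sec:method}

Norms are Euclidean for vectors and spectral for matrices, and $\Phi$ is the
standard normal distribution function. The letter $C$ denotes constants that
depend only on $d$ and on the parameters $\kappa$ and $K$ introduced below. All
proofs appear in Appendix~\ref{app:proofs}.

\subsection{Weights for a known spectrum}

Put $\ta(\xi)=\Sigma^{-1/2}a(\xi)$. When $A=0$, the estimator \eqref{eq:shat}
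has mean $\int|H_\alpha(\xi-\omega)|^2S(\omega)\dif\omega+\sigma^2\norm\alpha^2$,
which includes all leakage and aliasing. Weights with $H_\alpha(0)=1$ pass the
frequency $\xi$ with unit gain. By the Cauchy--Schwarz inequality, the lowest
noise floor among them is \cite{capon}
\[
 S_{\min}(\xi):=\min_{H_\alpha(0)=1}\E\hat S(\xi)=\norm{\ta(\xi)}^{-2}.
\]
We call a pair $(\xi,\phi)$ a \emph{line}. Its samples, whitened direction and
\emph{signal-to-noise ratio} are
\[
 s=\operatorname{Re}\big(e^{i\phi}a(\xi)\big),\qquad
 u=\frac{\Sigma^{-1/2}s}{\norm{\Sigma^{-1/2}s}},\qquad
 \rho=A\norm{\Sigma^{-1/2}s},
\]
where $A\ge0$. Under \eqref{eq:model}, $z=\Sigma^{-1/2}y$ has law
$\Nd(\rho u,I)$.

For a probability distribution $\mu$ on frequencies, we define its
\emph{number of independent frequencies} by
\begin{equation}\label{eq:N}
 N(\mu)=\Big\lVert\int\frac{\ta(\xi)\ta(\xi)^*}{\norm{\ta(\xi)}^2}
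 \dif\mu(\xi)\Big\rVert^{-1}\in[1,n].
\end{equation}
If $\sigma=0$, then \eqref{eq:cov} reads $\int\ta\ta^*S=I$, so the probability
density $S(\xi)/(nS_{\min}(\xi))$ has $N=n$ for every set of distinct locations.
This density is the normalized leverage function of \cite{avron}. It plays the
role that the $n$ Fourier frequencies play on a grid.

\subsection{The noise model}

Some regularity is needed to distinguish a line from a narrow peak of $S$. Let
$\mathcal S_\kappa$ be the class of positive, even, integrable functions
$S\in C^{2d}(\R^d)$ such that
\begin{equation}\label{eq:class}
 |\partial^\beta S(\omega)|\le\kappa\,(1+|\omega|)^{-|\beta|}S(\omega),
 \qquad 1\le|\beta|\le2d .
\end{equation}
For suitable $\kappa$, this class contains all Mat\'ern densities whose
smoothness, range and anisotropy are bounded above, and all integrable mixtures
of them. The local power-law exponent may change freely from one octave to the
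next within a fixed interval. The class is preserved by
$S\mapsto S(\cdot/\lambda)$ for $\lambda\ge1$, so growing domains are covered
after rescaling. The overall variance and $\sigma\ge0$ are unrestricted.

\begin{lemma}\label{lem:linear}
Let the locations be pairwise at least $\Delta\in(0,1]$ apart, and let
$0<\eta\le1/2$. There is an explicit linear space $V_\eta$ of real symmetric
matrices, containing $I$, with
\[
 \dim V_\eta\le C\eta^{-1/2}\log\frac{n}{\Delta\eta},
\]
such that for every $S\in\mathcal S_\kappa$ and $\sigma\ge0$, some
$\Sigma^\circ\in V_\eta$ satisfies
$-\eta\Sigma\preceq\Sigma^\circ-\Sigma\preceq\eta\Sigma$. Moreover, $\Sigma$ has
condition number at most $(2n/\Delta)^C$.
\end{lemma}

The problem is thus close to a linear covariance model in the sense of Anderson
\cite{anderson}, but with a single observation.

\subsection{Filter design}\label{sec:filter}

Fix an accuracy $\eps$ and a failure probability $\delta$ in $(0,1/2)$, and put
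$L=\log(n/(\Delta\eps\delta))$. The algorithm uses two tolerances $\eta,\eta'$,
a block size $r$, a round limit $J$ and a constant $C_0$, all specified in the
appendix. Let $V=V_\eta$ and $m=\dim V$, enlarging $V$ if needed so that
$m\ge2$.

We maintain an ellipsoid $\{M_0+\sum_{i=1}^mc_iM_i:\norm c\le1\}$ in $V$.
Initially it is the Frobenius ball about $0$ of radius $e^{2g+C_0L}$, where
$g=\lceil\log|y_1|\rceil$. To \emph{cut by} a linear functional $\ell$ means to
replace the ellipsoid by the smallest one containing the part where
\begin{equation}\label{eq:cut}
 \ell(M-M_0)\le\frac1{2m}\Big(\sum_{i=1}^m\ell(M_i)^2\Big)^{1/2}.
\end{equation}
This is the shallow cut of the ellipsoid method \cite[Chapter~3]{gls}. Each
round performs the first of the following steps that applies.
\begin{itemize}
\item[\textbf{1.}] If one of the matrices $M_0\pm M_i/(2m)$ is not positive
definite, take $w\ne0$ at which its quadratic form is nonpositive, and cut by
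$\ell(M)=-w^TMw$.
\item[\textbf{2.}] If one of the matrices $\pm M_i-8m\eta M_0$ is positive
definite on an $r$-dimensional subspace, take an $M_0$-orthonormal basis
$t_1,\dots,t_r$ of that subspace and set $\ell(M)=r^{-1}\sum_jt_j^TMt_j$. Cut by
$\ell$ if $r^{-1}\sum_j(t_j^Ty)^2\le1$, and by $-\ell$ otherwise.
\item[\textbf{3.}] Otherwise, each of the $2m$ matrices in step 2 is negative
semidefinite on a subspace of codimension less than $r$. Let $T$ be spanned by
the first coordinate vector and all the $t_j$ used so far. Let $U$ consist of
the vectors $w$ in all $2m$ subspaces that also satisfy
\begin{equation}\label{eq:split}
 w^TMt=0\qquad\text{for all }M\in V_{\eta'}\text{ and }t\in T .
\end{equation}
Stop and return a matrix $W$ whose rows are an $M_0$-orthonormal basis of $U$.
\end{itemize}
All choices follow a fixed deterministic rule. If $J$ rounds pass without
stopping, the algorithm returns $W=I$. Let $\G$ be the $\sigma$-field generated
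by the values it has read, namely $y_1$ and the $t_j^Ty$. The filter $W$ is
$\G$-measurable.

\begin{theorem}\label{thm:white}
There is a number $D\le(L/\eps)^C$ with the following property. For any $n\ge2$
locations that are pairwise at least $\Delta$ apart, the algorithm takes at most
$Dn^3$ operations in exact real arithmetic and returns a matrix $W$ with at
least $n-D$ rows. If $A=0$, $S\in\mathcal S_\kappa$ and $\sigma\ge0$, then with
probability at least $1-\delta$,
\[
 \norm{W\Sigma W^T-I}\le\eps,
\]
and the conditional law of $Wy$ given $\G$ is $\Nd(b,\Gamma)$ with
$\norm b\le\eps$ and $\norm{\Gamma-I}\le\eps$.
\end{theorem}

The locations enter the bound only through $\log(n/\Delta)$. They may have gaps
and clusters at many scales, lie on a curve, or lie on a lattice on which $S$ is
not identifiable. The conditional statement means that $Wy$ can be analyzed as
though the filter had been fixed in advance. Some loss of dimensions is
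unavoidable, since a square $W$ would give a consistent estimator of
$\Sigma_{11}$, contrary to \cite{zhang}.

\subsection{Controlling false alarms and aliasing}

From now on we fix $K\ge d+2$, take $n$ large, and assume:
\begin{itemize}
\item[(A1)] $S\in\mathcal S_\kappa$, and the locations are pairwise at least
$\Delta=n^{-K}$ apart.
\end{itemize}
We run the algorithm with $\eps=\log^{-4}n$ and $\delta=1/n$, so that
$D\le\log^Cn$. Our test statistic for a line, and our periodogram, are
\[
 \hat Z(s)=\frac{(Ws)^TWy}{\norm{Ws}},\qquad
 \hat S_W(\xi)=\frac{|a(\xi)^*W^TWy|^2}{\norm{Wa(\xi)}^4}.
\]
Each is set to zero if its denominator vanishes. Otherwise $\hat S_W$ has the
form \eqref{eq:shat}, with unit-gain weights that depend on $\xi$ and on the
data.

\begin{corollary}\label{cor:fap}
Assume (A1) and $A=0$, and fix any set of at most $n^K$ lines. With probability
at least $1-1/n$, the conditional distribution function of $\max_s\hat Z(s)$
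given $\G$ is uniformly within $C\log^{-3}n$ of the one obtained by replacing
$Wy$ with an independent standard normal vector.
\end{corollary}

False alarm probabilities can therefore be computed by simulating white noise.
The frequencies searched are unrestricted and may lie far above the average
sampling rate.

\begin{corollary}\label{cor:floor}
Assume (A1) and $A=0$. With probability at least $1-1/n$,
\[
 \E\big[\hat S_W(\xi)\mid\G\big]\le(1+5\eps)\,S_{\min}(\xi)
\]
for all $\xi$ outside a random set whose $\mu$-measure is at most
$\log^Cn/N(\mu)$, simultaneously for every $\mu$.
\end{corollary}

Outside this set, no window or bandwidth in \eqref{eq:shat} has an
asymptotically lower noise floor at unit gain, even if it is chosen with
knowledge of $S$. When $\sigma=0$, the set has probability at most $\log^Cn/n$
under the leverage density.

\subsection{The detection boundary}

Consider testing $A=0$ against a line with frequency drawn from $\mu$, an
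independent uniform phase, and the amplitude that makes its signal-to-noise
ratio equal to $\rho$. The \emph{risk} of a test is the sum of its two error
probabilities. Let $\hat\Lambda$ be the average of
$\exp(\rho\hat Z(s)-\rho^2/2)$ over such lines. It can be formed without knowing
$S$ or $\sigma$.

\begin{theorem}\label{thm:oracle}
Assume (A1). For every $\mu$ and every $0\le\rho\le\log n$, the risk of the test
that rejects when $\hat\Lambda>1$ exceeds the smallest risk attainable with
$\Sigma$ known by at most
\[
 \frac{C}{\log n}+\frac{\log^Cn}{\sqrt{N(\mu)}} .
\]
\end{theorem}

To locate the threshold itself, take $\mu$ uniform on $B=[-\Omega,\Omega]^d$ and
assume in addition:
\begin{itemize}
\item[(A2)] $\Omega\ge n^{1/K}$, and at least $\Omega^d/\log^Kn$ of the
locations are pairwise at least $1/\Omega$ apart.
\item[(A3)] $\int_{\R^d\setminus B}S\le(\sigma^2+\Omega^d\inf_BS)\log^Kn$.
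\item[(A4)] Either $\sigma=0$, or no ball of radius $1/\Omega$ contains more
than $\log^Kn$ locations.
\end{itemize}
Assumption (A2) allows most of the domain to be empty, and allows $\Omega$ to
exceed the pseudo-Nyquist frequency $n^{1/d}/2$ by a logarithmic factor.
Assumption (A3) holds for any fixed Mat\'ern density. The \emph{scan test} uses
the set $\mathcal L$ of lines with $\xi\in B\cap\eps\Z^d$ and
$\phi\in[0,2\pi)\cap\eps\Z$. It rejects when
$\max_{\mathcal L}\hat Z>\sqrt{2\log|\mathcal L|}$.

\begin{theorem}\label{thm:boundary}
Assume (A1)--(A4), let the frequency be uniform on $B$ with an independent
uniform phase, and put $\rho_*=\sqrt{2d\log\Omega}$. The following hold as
$n\to\infty$, uniformly over the locations, $\Omega$, $S$, $\sigma$ and $\rho$.
\begin{itemize}
\item[(i)] Every test of level $\gamma$, even one that uses $\Sigma$, has
average power at most $\gamma+(1-\gamma)\Phi(\rho-\rho_*)+o(1)$.
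\item[(ii)] The scan test has level $o(1)$. For $0\le\rho\le\Omega^{d/3}$, its
average power is at least $\Phi(\rho-\rho_*)-o(1)$.
\end{itemize}
\end{theorem}

Rejecting also on an independent event of probability $\gamma$ attains the bound
in (i) asymptotically. Under these assumptions the sampling pattern and the
spectrum affect detectability only through $\rho$. The transition occurs in a
window of bounded width around $\rho_*$.

\section{Two worked examples}\label{sec:examples}

We now convert the threshold into an amplitude in the Mat\'ern setting of
\cite{gb}. Constants in this section may depend on $S$.

\begin{proposition}\label{prop:examples}
Assume (A1), let $S$ be a fixed Mat\'ern density with smoothness $\nu$, and let
$\sigma=0$. In both cases below, (A2)--(A4) hold for large $n$.
\begin{itemize}
\item[(i)] Let $\Omega=n^{1/d}/2$, and suppose no ball of radius $1/\Omega$
contains more than $\log^Kn$ locations. Then $\rho^2/A^2$ is within a factor
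$\log^Cn$ of $n^{1+2\nu/d}$ for all but a vanishing fraction of the lines with
$\xi\in B$.
\item[(ii)] Suppose every point of $[0,1]^d$ is within $h$ of a location,
$\Omega\ge n^{1/K}$ and $h\Omega\to0$. Then $\rho^2/A^2=(1+o(1))/(2S(\xi))$
along any sequence of lines with $\xi\in B$ and $|\xi|\to\infty$.
\end{itemize}
\end{proposition}

Case (i) covers lightly jittered grids and, with probability tending to one,
independent locations from any bounded density. The critical amplitude is
$n^{-1/2-\nu/d}$ up to logarithms. For comparison, with independent locations
the equal weights $\alpha_j=1/n$ have a noise floor of at least $n^{-1}\int S$ on
average over the locations, which corresponds to amplitude $n^{-1/2}$. In case
(ii) the critical amplitude is asymptotic to
\[
 2\sqrt{d\,S(\xi)\log\Omega},
\]
and the sampling pattern no longer appears.

\section{Discussion}

For Gaussian noise satisfying \eqref{eq:class} and locations satisfying (A1),
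not knowing the spectrum costs only polylogarithmically many degrees of freedom.
The proof of Theorem~\ref{thm:white} uses the noise model only through
Lemma~\ref{lem:linear}, so it applies to any Gaussian covariance family with the
same approximation and conditioning properties.

The results are asymptotic. Our bound on the number of discarded dimensions is
of order $(L/\eps)^{54}$, which is uninformative at practical sample sizes. We
have not tested the algorithm numerically or analyzed its rounding errors, and
its cost is cubic in $n$. The power statements are averages over frequency and
phase, and they do not cover arbitrarily strong lines. It would be useful to
find the smallest possible $D$, to combine the splitting \eqref{eq:split} with
likelihood fitting and fast solvers, and to treat non-Gaussian noise.

\appendix
\section{Proofs}\label{app:proofs}

\subsection*{Proof of Lemma~\ref{lem:linear}}

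By \eqref{eq:class}, $|\nabla\log S|\le\kappa'/(1+|\omega|)$ with
$\kappa'=\kappa\sqrt d$. Integrating along a ray and a great circle, or using
evenness when $d=1$, gives
\begin{equation}\label{eq:growth}
 S(\omega)\le C\max(q,1/q)^{\kappa'}S(\omega'),\qquad
 q=\frac{1+|\omega|}{1+|\omega'|}.
\end{equation}
Let $R$ be the least power of two exceeding $C_1n/(\Delta\eta)$, where $C_1$ is
a large constant. We treat frequencies inside and outside $[-R,R]^d$ separately.

Split $[-1,1]^d$ into cubes of side $1/p$, and each shell
$2^{j-1}<|\omega|_\infty\le2^j$ with $2\le2^j\le R$ into cubes of side
$2^{j-1}/p$. On each cube, \eqref{eq:class} and \eqref{eq:growth} show that a
Taylor polynomial of degree $2d-1$ differs from $S$ by at most $Cp^{-2d}S$. This
is at most $\eta S$ for an integer $p\le C\eta^{-1/(2d)}$. Let $V_\eta$ be
spanned by $I$ and the matrices with entries
$\int\omega^\beta\cos(2\pi\omega^T(x_j-x_k))\dif\omega$, where $|\beta|<2d$ and
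the integral is over one cube. These entries have closed forms, and there are at
most $C\eta^{-1/2}\log R$ matrices. For real $w$, replacing $S$ by its Taylor
polynomials changes $\int_{[-R,R]^d}|w^Ta|^2S$ by at most $\eta$ times its value.

Now let $S_1=S\,1_{\{|\omega|_\infty>R\}}$ and $\tau=\int S_1$. Each first
derivative of $S_1$ is a measure of total variation at most $C\tau/R$. The
absolutely continuous part is bounded by \eqref{eq:class}, and the surface part
by \eqref{eq:growth}. Hence
$|\int S_1e^{2\pi i\omega^Tx}\dif\omega|\le C\tau/(R|x|)$, and the matrix
$\Sigma_1=\int aa^*S_1$ satisfies
\[
 \norm{\Sigma_1-\tau I}\le\frac{Cn\tau}{R\Delta}\le\frac{\eta\tau}2 .
\]
It follows that $\Sigma_1\succeq\tau I/2$ and
$\pm(\Sigma_1-\tau I)\preceq\eta\Sigma_1$. Adding $(\tau+\sigma^2)I$ to the
piecewise polynomial approximation gives $\Sigma^\circ$.

Finally take $\eta=1/2$. Then $\lambda_{\min}(\Sigma)\ge\sigma^2+\tau/2$, while
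\eqref{eq:growth} gives $\tr\Sigma\le n(\sigma^2+CR^{\kappa'}\tau)$. This bounds
the condition number. \qed

\subsection*{Proof of Theorem~\ref{thm:white}}

\emph{Parameters.} Take $\eta=c\,\eps^4L^{-6}$ with $c$ a small constant. By
Lemma~\ref{lem:linear},
\[
 m^{3/2}\eta\le C\eta^{1/4}\big(L+\log(1/\eta)\big)^{3/2},
\]
so we can make $m^{3/2}\eta$ as small a multiple of $\eps$ as we wish. With
large constants $C_0,C_2,C_3$, chosen in that order, put
\[
 J=\lceil C_2m^2L\rceil,\quad x=C_3J,\quad
 r=\Big\lceil\frac{576\,m^3x}{\eta^2}\Big\rceil,\quad
 k=1+Jr,\quad \eta'=\frac{\eps}{4\sqrt{5k}} .
\]
Then $\dim T\le k$, and $U$ has codimension at most $2mr+k\dim V_{\eta'}$. A
round requires $O(m)$ diagonalizations by congruence, each of cost $O(n^3)$.
Thus some $D\le(L/\eps)^C$ bounds $5k$, the codimension of $U$, and the total
cost divided by $n^3$. Here an evaluation of an elementary function counts as
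one operation.

\emph{Conditioning.} The \emph{transcript} of a run consists of $g$ and the
outcomes of the comparisons in step 2. It determines all the ellipsoids, $T$ and
$W$. Let $P$ be the orthogonal projector onto $\Sigma^{1/2}T$, and recall that
$z=\Sigma^{-1/2}y$. For each of the countably many transcripts, the event that
it occurs depends on $z$ only through the corresponding $Pz$. Therefore, if
$z\sim\Nd(\rho u,I)$, then
\begin{equation}\label{eq:cond}
 (I-P)z\mid\G\ \sim\ \Nd\big(\rho(I-P)u,\ I-P\big).
\end{equation}
For the same reason, the likelihood ratio on $\G$ relative to $\rho=0$ is
\begin{equation}\label{eq:lrG}
 \exp\big(\rho u^TPz-\rho^2\norm{Pu}^2/2\big).
\end{equation}
For the rest of this proof, $\rho=0$.

\emph{An event of high probability.} With probability at least $1-\delta/4$,
\begin{equation}\label{eq:scale}
 \delta/8\le|y_1|/\sqrt{\Sigma_{11}}\le8/\delta .
\end{equation}
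This leaves at most $CL$ values of $g$, and hence at most $CL\,2^{J}$ partial or
complete transcripts. We take a union bound over them, as in the description
length argument of \cite{dwork}. We use the following bound
\cite[Lemma~1]{laurent}. For independent standard normals $\zeta_j$ and a vector
$\lambda$ with nonnegative entries, each of $\pm\sum_j\lambda_j(\zeta_j^2-1)$
exceeds $2\norm\lambda\sqrt x+2\norm\lambda_\infty x$ with probability at most
$e^{-x}$.

Fix a partial transcript that leads to step 2 with
$\Sigma\preceq6m^{3/2}M_0$. The vector $(t_j^Ty)_{j\le r}$ then has covariance
at most $6m^{3/2}I$. Except with probability $2e^{-x}$,
\begin{equation}\label{eq:query}
 \Big|\frac1r\sum_j(t_j^Ty)^2-\ell(\Sigma)\Big|
 \le24m^{3/2}\sqrt{x/r}\le\eta .
\end{equation}
For a fixed complete transcript, $\norm{Pz}^2\le2k+3x\le5k$ except with
probability $e^{-x}$. If $C_3$ is large, these bounds and \eqref{eq:scale} hold
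simultaneously with probability at least $1-\delta$. We work on this event.

\emph{No cut removes the truth.} Let
\[
 \mathcal M=\{M\in V:-2\eta\Sigma\preceq M-\Sigma\preceq2\eta\Sigma\}.
\]
This set contains the Frobenius ball in $V$ of radius
$\eta\lambda_{\min}(\Sigma)$ about the matrix $\Sigma^\circ$ of
Lemma~\ref{lem:linear}. By that lemma and \eqref{eq:scale}, the eigenvalues of
$\Sigma$ lie between $e^{2g-CL}$ and $e^{2g+CL}$. So for large $C_0$ the first
ellipsoid contains $\mathcal M$, and its volume is at most $e^{CmL}$ times that
of $\mathcal M$.

We show by induction that every ellipsoid contains $\mathcal M$. Let
$M\in\mathcal M$. In step 1, since $M$ is positive definite,
\[
 \ell(M-M_0)<w^TM_0w\le|w^TM_iw|/(2m),
\]
so \eqref{eq:cut} holds. The functional is nonzero because $I\in V$. If step 1
does not apply, then $M_0\succ0$ and $\pm M_i\preceq2mM_0$ for all $i$. As
$\Sigma^\circ$ lies in the current ellipsoid,
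\[
 \Sigma\preceq2\Sigma^\circ\preceq2(1+2m^{3/2})M_0\preceq6m^{3/2}M_0 .
\]
So \eqref{eq:query} is available in step 2, where $\ell(M_0)=1$ and
$|\ell(M_i)|>8m\eta$. In particular, the right side of \eqref{eq:cut} exceeds
$4\eta$. If we cut by $\ell$, then $\ell(M)\le(1+2\eta)(1+\eta)\le1+4\eta$. If
we cut by $-\ell$, then $\ell(M)\ge(1-2\eta)(1-\eta)\ge1-4\eta$. In both cases
$M$ is retained.

By the volume formula for shallow cuts \cite[Chapter~3]{gls}, each cut
multiplies the volume by
\[
 \Big(\frac{m^2-1/4}{m^2-1}\Big)^{(m-1)/2}\frac{m+1/2}{m+1}
 \le e^{-1/(8(m+1))}.
\]
There are thus at most $Cm^2L$ cuts. For large $C_2$, step 3 is reached within
$J$ rounds.

\emph{The output.} For $w\in U$ we have $|w^TM_iw|\le8m\eta\,w^TM_0w$ for all
$i\ge1$, so
\[
 |w^T(\Sigma^\circ-M_0)w|\le8m^{3/2}\eta\,w^TM_0w .
\]
Put $F=W\Sigma^{1/2}$. Since $WM_0W^T=I$, we obtain
$\norm{FF^T-I}\le Cm^{3/2}\eta\le\eps/2$. Next apply \eqref{eq:split} to the
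approximation of $\Sigma$ in $V_{\eta'}$. This gives
\[
 |w^T\Sigma t|\le\eta'\norm{\Sigma^{1/2}w}\,\norm{\Sigma^{1/2}t}
 \qquad(w\in U,\ t\in T),
\]
and therefore $\norm{FP}\le\eta'\norm F\le2\eta'$. By the choice of $\eta'$, the
$\G$-measurable event
\begin{equation}\label{eq:E}
 E=\big\{\norm{FF^T-I}\le\eps/2,\ \ \norm{FP}\le\eps/2,\ \
 \norm{FPz}\le\eps,\ \ \norm{Pz}^2\le D\big\}
\end{equation}
has probability at least $1-\delta$. By \eqref{eq:cond}, $Wy=Fz$ is
conditionally Gaussian with mean $b=FPz$ and covariance $\Gamma=FF^T-FPF^T$. On
$E$ these satisfy the stated bounds. \qed

\subsection*{Proofs of Corollaries~\ref{cor:fap} and~\ref{cor:floor}}

On $E$, write $Wy=b+\Gamma^{1/2}\zeta$, where $\zeta$ is conditionally standard
normal. Replacing $Wy$ by $\zeta$ changes each $\hat Z(s)$ by a Gaussian
variable whose absolute mean and standard deviation are at most $\eps$. So the
maximum changes by at most $C\eps\sqrt{\log n}$, except with probability $1/n$.
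Nazarov's inequality \cite{cck} states that the maximum of $q$ jointly Gaussian
standard normals falls in an interval of length $\tau$ with probability at most
$\tau(\sqrt{2\log q}+2)$. Applied to the lines with $Ws\ne0$, it shows that the
two distribution functions differ by at most $C\eps\log n+1/n$. Lines with
$Ws=0$ contribute the same constant to both maxima. This proves
Corollary~\ref{cor:fap}.

Let $Q$ be the orthogonal projector onto the kernel of $F$. On $E$,
\begin{equation}\label{eq:Q}
 \operatorname{rank}Q\le D,\qquad\norm{F^TF-(I-Q)}\le\eps .
\end{equation}
By \eqref{eq:N} and Markov's inequality, the set where
$\norm{Q\ta}^2>\eps\norm{\ta}^2$ has $\mu$-measure at most $D/(\eps N(\mu))$.
Outside it, $\norm{Wa}^2=\norm{F\ta}^2\ge(1-2\eps)\norm{\ta}^2$.
Theorem~\ref{thm:white} gives $\E[\hat S_W\mid\G]\le(1+2\eps)/\norm{Wa}^2$, and
Corollary~\ref{cor:floor} follows. \qed

\subsection*{Proof of Theorem~\ref{thm:oracle}}

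Write $\Prob_0$ and $\E_0$ for probability and expectation when $A=0$. Let
$\bar\mu$ be the law of the line, that is, $\mu$ times a uniform phase. If
$Ws\neq0$, then $\hat Z(s)=\hat u^Tz$ with $\hat u=F^TFu/\norm{Fu}$. On $E$,
\eqref{eq:E} and \eqref{eq:Q} show that whenever $\norm{Qu}\le1/2$,
\begin{equation}\label{eq:uhat}
 |\hat u^TPz|\le\eps,\qquad\norm{\hat u-u}\le C(\eps+\norm{Qu}).
\end{equation}
Call a line \emph{regular} if $\norm{\Sigma^{-1/2}s}^2\ge\eps\norm{\ta(\xi)}^2$.
Define the $\G$-measurable event
\[
 E_u=E\cap\big\{\norm{Qu}^2+\norm{Pu}^2+(u^TPz)^2\le\eps^2/(1+\rho)^2\big\}.
\]

\begin{lemma}\label{lem:typical}
The lines that are not regular have $\bar\mu$-measure at most $\sqrt{2\eps}$.
Moreover,
\[
 \int_{\mathrm{regular}}uu^T\dif\bar\mu\preceq\frac{I}{\eps N(\mu)},\qquad
 \int\Prob_0(E_u^c)\dif\bar\mu\le\delta+\sqrt{2\eps}
 +\frac{3D(1+\rho)^2}{\eps^3N(\mu)} .
\]
\end{lemma}

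\begin{proof}
For each $\xi$ there are $c\in[0,1]$ and $\phi_0$ such that
\[
 \norm{\Sigma^{-1/2}s}^2=\tfrac12\norm{\ta}^2\big(1+c\cos2(\phi-\phi_0)\big)
 \ge\tfrac12\norm{\ta}^2\cos^2(\phi-\phi_0).
\]
This gives the first claim. For a regular line and real $w$, we have
$(u^Tw)^2\le|\ta^*w|^2/(\eps\norm{\ta}^2)$, which gives the second. On $E$, the
integral of $\norm{Qu}^2+\norm{Pu}^2+(u^TPz)^2$ over regular lines is therefore
at most $3D/(\eps N(\mu))$. Markov's inequality and Fubini's theorem give the
third claim.
\end{proof}

Put $f=\exp(\rho u^Tz-\rho^2/2)$ and $\hat f=1_E\exp(\rho\hat Z(s)-\rho^2/2)$,
and note that $\rho^2\eps\le\sqrt\eps$. Theorem~\ref{thm:white} gives
$\E_0\hat f\le1+C\sqrt\eps$. On $E_u$, \eqref{eq:cond} and \eqref{eq:uhat} show
that $(u+\hat u)^Tz/2$ is conditionally Gaussian with mean at least $-\eps$ and
variance at least $1-C\eps$. Hence $\E_0[(f\hat f)^{1/2}\mid\G]\ge1-C\sqrt\eps$
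on $E_u$, and
\[
 \E_0\big(f^{1/2}-\hat f^{1/2}\big)^2\le C\sqrt\eps+2\Prob_0(E_u^c).
\]
The true likelihood ratio is $\Lambda=\int f\dif\bar\mu$. By the Cauchy--Schwarz
inequality and Lemma~\ref{lem:typical},
\[
 \E_0|\Lambda-1_E\hat\Lambda|\le\int\E_0|f-\hat f|\dif\bar\mu
 \le C\eps^{1/4}+\frac{\log^Cn}{\sqrt{N(\mu)}} .
\]
The optimal test rejects when $\Lambda>1$. The excess risk of our test is the
$\Prob_0$-integral of $|\Lambda-1|$ over the set where the two tests disagree.
There, $|\Lambda-1|$ is at most $|\Lambda-\hat\Lambda|$ on $E$ and at most
$1+\Lambda$ off $E$. The excess risk is thus at most
$\E_0|\Lambda-1_E\hat\Lambda|+\delta$. \qed

\subsection*{Proof of Theorem~\ref{thm:boundary}}

\begin{lemma}\label{lem:lip}
Under (A1), $\norm{\ta(\xi+\theta)-\ta(\xi)}\le C|\theta|\,\norm{\ta(\xi)}$ for
all $\xi$ and all $|\theta|\le1$.
\end{lemma}

\begin{proof}
Let $G_\omega=\operatorname{diag}a(\omega)$. Conjugating $\Sigma$ by $G_\omega$
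translates $S$ by $\omega$ in \eqref{eq:cov}. So \eqref{eq:growth} gives
$\norm{\Sigma^{-1/2}G_\omega\Sigma^{1/2}}\le C(1+|\omega|)^{\kappa'/2}$. Take
$\chi\in C_c^\infty(\R^d)$ equal to one on $[0,1]^d$. By Fourier inversion,
\[
 G_\theta-I=\int\big(\hat\chi(\omega-\theta)-\hat\chi(\omega)\big)G_\omega
 \dif\omega .
\]
Since $\hat\chi$ is a Schwartz function,
$\norm{\Sigma^{-1/2}(G_\theta-I)\Sigma^{1/2}}\le C|\theta|$. Apply this matrix
to $\ta(\xi)$.
\end{proof}

Let $v=\sigma^2+\int_{\R^d\setminus B}S$, and let $\avg$ denote the average over
$\xi\in B$.

\begin{lemma}\label{lem:count}
Under (A1)--(A4), there is a set $B'\subset B$ of relative measure at least
$1-C/\log n$ such that
\[
 \avg\ta\ta^*\preceq\frac{\log^Cn}{v}I,\qquad
 \norm{\ta(\xi)}^2\ge\frac{\Omega^d}{v\log^Cn}\quad(\xi\in B').
\]
In particular, the uniform distribution on $B'$ has $N\ge\Omega^d/\log^Cn$.
\end{lemma}

\begin{proof}
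We use the large sieve inequality in the following form. If no ball of radius
$1/\Omega$ contains more than $q$ locations, then $\avg aa^*\preceq CqI$. To see
this, take an integrable $\psi\ge0$ with $\psi\ge1$ on $[-1,1]^d$ and $\hat\psi$
supported in the unit ball. The matrix
$\Omega^{-d}\int\psi(\xi/\Omega)aa^*\dif\xi$ dominates $\avg aa^*$, has bounded
entries, and has at most $q$ nonzero entries in each row.

By \eqref{eq:cov}, $(\Omega^d\inf_BS)\avg aa^*\preceq\Sigma$. By (A4) and the
large sieve, $\sigma^2\avg aa^*\preceq C(\log^Kn)\Sigma$. With (A3), these give
the first inequality.

For the second, keep only the $n'\ge\Omega^d/\log^Kn$ separated locations from
(A2). Write $a'$ and $\Sigma'$ for the corresponding restrictions. Split
$[0,1]^d$ into $R^d$ equal cubes, where $R=\lceil\Omega/\log^{K+1}n\rceil$, and
fix an integer $p>\kappa'$. Let $\Pi$ project onto the orthogonal complement of
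the sampled piecewise polynomials of degree less than $p$. Then
$\operatorname{rank}(I-\Pi)\le CR^d\le Cn'/\log n$, and Taylor's theorem gives
\[
 \norm{\Pi a'(\omega)}^2\le Cn'\min(1,|\omega|/R)^{2p}.
\]
By \eqref{eq:growth}, $(|\omega|/\Omega)^{2p}S(\omega)\le CS(\omega')$ for
$\omega\in B$ and $\omega'\in2B\setminus B$. Hence
\[
 \tr(\Pi\Sigma'\Pi)\le n'\sigma^2+Cn'(\Omega/R)^{2p}\int_{\R^d\setminus B}S
 \le n'v\log^Cn .
\]
Put $w=\Pi a'(\xi)$. The large sieve for the separated locations gives
\[
 \avg\big(n'-\norm w^2\big)\le Cn'/\log n,\qquad
 \avg w^*\Sigma'w\le C\tr(\Pi\Sigma'\Pi).
\]
By Markov's inequality, $\norm w^2\ge n'/2$ and $w^*\Sigma'w\le n'v\log^Cn$ on a
set $B'$ of the required measure. Finally $w^*a'=\norm w^2$, so the
Cauchy--Schwarz inequality gives $\norm{\ta}^2\ge\norm w^4/(w^*\Sigma'w)$.
\end{proof}

From now on $\mu$ is uniform on $B'$. Replacing $B$ by $B'$ changes every
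average power by $o(1)$. By (A2), $\log\Omega$ is comparable to $\log n$. Thus
multiplying $\Omega^d$ by any fixed power of $\log n$ changes
$\sqrt{2\log\Omega^d}$ by $o(1)$.

\begin{proof}[Proof of part (i)]
We use the truncated second moment method of \cite{ingster}, with
Lemma~\ref{lem:typical} in place of independence. Define $t$ by
$e^{t^2/2}=\eps N(\mu)/\log n$, so that $t\ge\rho_*-o(1)$ by
Lemma~\ref{lem:count}. Put
\[
 f(\zeta)=e^{-\rho^2/2}\cosh(\rho\zeta)1_{\{|\zeta|\le t\}},\qquad
 \Lambda_1=\int_{\mathrm{regular}}f(u^Tz)\dif\bar\mu .
\]
Adding $\pi$ to the phase preserves regularity and changes the sign of $u$, so
$\Lambda_1\le\Lambda$. For a standard normal $\zeta$,
\[
 \E f(\zeta)=\Phi(t-\rho)-\Phi(-t-\rho),\qquad
 \E f(\zeta)^2\le\sup f\le e^{t^2/2}.
\]
Since $f$ is even, its Hermite expansion contains only even degrees. Mehler's
formula then bounds the covariance of $f(u^Tz)$ and $f(u'^Tz)$ by
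$(u^Tu')^2\,\E f(\zeta)^2$. By Lemma~\ref{lem:typical}, the variance of
$\Lambda_1$ is at most $e^{t^2/2}/(\eps N(\mu))=1/\log n$. A test $\psi$ of
level $\gamma$ therefore misses the line with probability
\[
 \E_0[(1-\psi)\Lambda]\ge(1-\gamma)\E_0\Lambda_1-(\log n)^{-1/2}
 \ge(1-\gamma)\Phi(\rho_*-\rho)-o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of part (ii)]
Now let $t=\sqrt{2\log|\mathcal L|}=\rho_*+o(1)$. By Theorem~\ref{thm:white} and
$\eps t^2\to0$, the level of the scan test is at most
\[
 \delta+|\mathcal L|\,\Phi\Big(-\frac{t-\eps}{\sqrt{1+\eps}}\Big)
 \le\delta+\frac Ct=o(1).
\]

Suppose the data contain a regular line with direction $u$. Choose a line in
$\mathcal L$ whose frequency and phase are within $C\eps$ of it, with samples
$s'$ and direction $u'$. Lemma~\ref{lem:lip} and regularity give
$\norm{u'-u}\le C\sqrt\eps$. On $E_u$, applying \eqref{eq:uhat} to $u'$ gives
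$\norm{\hat u'-u}\le C\sqrt\eps$ and $|\hat u'^TPz|\le\eps$. By \eqref{eq:cond},
$\hat Z(s')$ is then conditionally Gaussian with mean at least
$\rho(1-C\sqrt\eps)-\eps$ and variance within $\eps$ of one. It exceeds $t$ with
conditional probability at least $\Phi(\rho-\rho_*)-o(1)$. This is uniform in
$\rho$: if $\rho\le2t$ the loss in the mean is $o(1)$, and if $\rho>2t$ the
probability tends to one.

By \eqref{eq:lrG}, the probability of $E_u$ in the presence of the line is at
least $e^{-2\eps}\Prob_0(E_u)$. For $\rho\le\Omega^{d/3}$,
Lemmas~\ref{lem:typical} and~\ref{lem:count} show that the integral of this
quantity over regular lines tends to one.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:examples}}

Put $\tau=\nu+d/2$, so that $S(\omega)\asymp(1+|\omega|)^{-2\tau}$. Then
$v\asymp\Omega^{-2\nu}\asymp\Omega^d\inf_BS$, which gives (A3). Assumption (A4)
holds because $\sigma=0$. A maximal $1/\Omega$-separated subset of the locations
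has at least $n/\log^Kn$ points in case (i), and at least a constant times
$\Omega^d$ points in case (ii). This gives (A2).

In case (i), Lemma~\ref{lem:count} bounds $\norm{\ta}^2$ from below on $B'$.
Taking traces in the same lemma gives $\avg\norm{\ta}^2\le(n/v)\log^Cn$, and
Markov's inequality gives a matching upper bound on most of $B$. For regular
lines, $\eps\norm{\ta}^2\le\rho^2/A^2\le\norm{\ta}^2$. This proves (i).

For (ii), recall that $\rho^2/A^2=s^T\Sigma^{-1}s$ is the minimum of
$\norm f_S^2:=\int|\hat f|^2/S$ over functions with $f(x_j)=s_j$ for all $j$.
Let $f$ be the minimizer, and let $c(x)=\cos(2\pi\xi^Tx+\phi)$. For fixed
$\theta$, the ratio $S(\pm\xi+\theta)/S(\xi)$ tends to one. By
\eqref{eq:growth}, it and its reciprocal are bounded by a polynomial in
$|\theta|$. For fixed real $\psi\in C_c^\infty$, dominated convergence gives
\begin{equation}\label{eq:packet}
 \int|\widehat{\psi c}|^2S^{\pm1}
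 =\big(\tfrac12\norm\psi_{L^2}^2+o(1)\big)S(\xi)^{\pm1}.
\end{equation}
Taking $\psi=1$ on the cube with $\norm\psi_{L^2}$ close to one yields
$\limsup S(\xi)\norm f_S^2\le1/2$.

For the reverse bound we use the sampling inequality of \cite{arcangeli}. For
real $\tau>d/2$ and small $h$, a function in $H^\tau([0,1]^d)$ that vanishes at
the locations has $L^2$ norm at most $Ch^\tau$ times its $H^\tau$ norm. Hence
$\norm{f-c}_{L^2([0,1]^d)}\le C(h|\xi|)^\tau\to0$. For $\psi\ge0$ supported in
the cube, the Cauchy--Schwarz inequality and \eqref{eq:packet} now give
\[
 \tfrac12\int\psi+o(1)=\int f\psi c
 \le\norm f_S\Big(\big(\tfrac12\norm\psi_{L^2}^2+o(1)\big)S(\xi)\Big)^{1/2}.
\]
Letting $\psi$ approach the indicator of the cube yields
$\liminf S(\xi)\norm f_S^2\ge1/2$. \qed

\end{document}
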